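# A Sharp Threshold for Individually Fair $k$-means via Local Search with Overlapping Anchor Zones

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable local search algorithms for individually fair $k$-means choose anchors that are $\gamma$ fair radii apart, and keep a center within $\theta$ fair radii of each anchor. Cui, Feng, and Huang (2026) state a $(62,7)$-bicriteria guarantee for a multi-swap algorithm of this kind. We determine when such a search has a bounded locality gap in Euclidean space, for swaps that insert data points and for $2\le\gamma\le\theta$. For every fixed swap size $t$, the gap is bounded if and only if $\theta>3+2\sqrt2$. Above this value single swaps suffice. At or below it, there are high-dimensional instances with gap $\Omega(\log k/\log(t\log k))$. We also show that the algorithm of Cui et al. reaches bad solutions from its own greedy initialization when it tries outgoing centers in input, insertion, or random order. These instances use a large fairness parameter $\alpha$. For these orders, some choice of $\theta\ge2$ gives constant cost and fairness violation $\eta$, uniformly in $\alpha$, exactly when $\eta>5+2\sqrt2\approx7.83$. In particular, the stated violation $7$ is not attained. A planar example with five centers also contradicts the progress lemma of the single-swap algorithm of Bateni et al. (2024).

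## Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from a dataset $P\subseteq\mathbb R^d$. A solution of small total cost may still serve some points badly. Jung, Kannan, and Lutz (2020) therefore proposed that each of the $n$ points should have a center about as close as its $(n/k)$-th nearest neighbor. Mahabadi and Vakilian (2020) combined this requirement with the clustering objective. A $(\beta,\eta)$-bicriteria approximation pays at most $\beta$ times the fair optimum and exceeds each allowed distance by a factor of at most $\eta$.

Linear programming gives constant cost with $\eta=8$ (Negahbani and Chakrabarty 2021) and with $\eta=3$ (Vakilian and Yalçıner 2022). For the facility location variant, Dabas, Khuller, and Maiti (2026) show that $3$ is the threshold for constant cost unless P = NP.

Work on large datasets has relied on local search. It greedily selects *anchors* separated by $\gamma$ fair radii, surrounds each with a *zone* of $\theta$ fair radii, and forbids swaps that leave a zone empty. This ensures $\eta\le\theta+\gamma$. Mahabadi and Vakilian (2020) used small, well-separated zones. The faster algorithms that followed let the zones overlap. The single-swap algorithm SSLS (Bateni et al. 2024) takes $\theta=\gamma=3$. The multi-swap algorithm IFMSLS (Cui, Feng, and Huang 2026) takes $\gamma=2$ and $\theta\ge2$, and is stated to be a $(62,7)$-approximation. Its authors ask for a smaller fairness violation. This raises three questions about their method.

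1. How small can the zones be if local optima are to have constant cost ratio?
2. Do larger swaps allow smaller zones?
3. If bad local optima exist, can the algorithm reach them?

The answers depend on the constant
$$\theta^*=3+2\sqrt2\approx5.83 .$$

```
 s' ---- θ-1+τ ---- o --- 1 --- a - τ - b ---- θ-τ ---- s
center            heavy       anchor                  center
outside the zone  point                               inside the zone
```
*Figure 1: The basic gadget. The zone of $a$ has radius $\theta$, and $\tau>0$ is small.*

First, consider Figure 1. The heavy point $o$ is served by a center $s'$ just outside the zone of $a$. If $s'$ leaves, then $o$ falls back on $s$, and its cost grows by a factor of about $\kappa^2$, where $\kappa=(\theta+1)/(\theta-1)$. Suppose that $s$ serves another heavy point in the same way. Moving $s$ to $o$ then saves one unit and loses $\kappa^2-1$ units. The two balance when $\kappa^2=2$, that is, when $\theta=\theta^*$.

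Second, a chain of gadgets is broken by a large swap, which saves at every link and loses only at the end. We therefore arrange the gadgets in a tree of large degree, so that a swap can repair only a small fraction of the points that it harms.

Finally, the usual single-swap analysis removes some centers twice, which here would need $\kappa^2<3/2$. To reach $\kappa^2<2$, we find centers that are cheap to remove and reuse only those.

We obtain the following results.

- **Lower bound.** For $2\le\gamma\le\theta\le\theta^*$, local search with $t$ swaps of data points has locality gap $\Omega(\log k/\log(t\log k))$ in high dimension, with the standard fair radii and $\alpha=1$ (Theorem 1). For the parameters of SSLS, and for the values $\theta=\gamma=t=2$ in the experiments of Cui et al., the gap is infinite already in the plane with $k=5$ (Proposition 1).
- **Failure of the algorithm.** With the greedy initialization and any of three natural scan orders, no fixed $\theta\ge2$, $t$ and $\varepsilon$ make IFMSLS an $(O(1),5+2\sqrt2)$-approximation for all $\alpha$ (Theorem 2). For these orders, this refutes Theorem 3 of Cui et al.
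- **Matching upper bound.** For $\theta>\theta^*$ and $\gamma\ge2$, single swaps have a constant locality gap. For such $\theta$ and small $\varepsilon$, IFMSLS converges to an $(O(1),\theta+2)$-approximation from every feasible start (Theorem 3).

These results limit a method, since linear programming attains $\eta=3$ for the problem itself.

The closest lower bound that we know is that of Krishnaswamy et al. (2011), who show that bounded-size swaps fail for the median problem under a general partition matroid. Our planar example is in the same spirit. Here, however, the parts must be Euclidean balls generated by the data, and the search has a factor $\theta$ more room than the optimum. Our upper bound builds on capture maps and lonely centers (Arya et al. 2004; Kanungo et al. 2004; Gupta and Tangwongsan 2008). It also uses sampling from cluster cores (Lattanzi and Sohler 2019) and the zone-aware capture map, with its factor $\kappa$, of Bateni et al. (2024).

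## Preliminaries

The dataset $P$ is a multiset of $n$ points in $\mathbb R^d$. We write $\rho$ for Euclidean distance, $B(x,r)$ for a closed ball, and $\mathrm{cost}(P,C)=\sum_{p\in P}\rho^2(p,C)$.

**Definition 1 (Fairness).** The fair radius $\delta(p)$ is the least $r$ such that $B(p,r)$ contains at least $\lceil n/k\rceil$ points of $P$. Given $\alpha\ge1$, let $r(p)=\alpha\delta(p)$. A center set $C$ is *$\alpha$-fair* if $\rho(p,C)\le r(p)$ for all $p\in P$.

All instances in this paper have an $\alpha$-fair set of $k$ centers in $\mathbb R^d$, and $\mathrm{OPT}$ is the least cost of such a set. A *$(\beta,\eta)$-solution* is an $\eta\alpha$-fair set of $k$ centers with cost at most $\beta\cdot\mathrm{OPT}$.

Greedy anchor selection (GAS) has a parameter $\gamma\ge2$. It repeatedly picks an uncovered point $a$ of least radius and declares every $p$ with $\rho(p,a)\le\gamma r(p)$ covered. The picked points form the anchor set $A$.

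**Definition 2 (Local Optimum).** The zone of $a\in A$ is $Z_a=B(a,\theta r(a))$. A center set is *feasible* if it meets every zone. A feasible set of $k$ data points is a *$t$-local optimum* if replacing at most $t$ of its centers by data points never gives a feasible set of smaller cost. The *locality gap* is the supremum of $\mathrm{cost}(P,C)/\mathrm{OPT}$ over instances and $t$-local optima $C$.

The next lemma is standard.

**Lemma 1.** *The balls $B(a,r(a))$, $a\in A$, are disjoint, and every feasible set is $(\theta+\gamma)\alpha$-fair.*

*Proof.* If $a'$ is picked after $a$, then $\rho(a,a')>\gamma r(a')\ge r(a)+r(a')$. If $a$ is the first anchor to cover $p$, then $r(a)\le r(p)$, so every point of $Z_a$ is within $(\gamma+\theta)r(p)$ of $p$. ∎

Algorithm 1 restates IFMSLS, including its center adjustment step.

---
**Algorithm 1: IFMSLS (Cui, Feng, and Huang 2026)**

**Input:** $P,k,\alpha$, and parameters $\theta\ge2$, $t$, $T$, $\varepsilon\in(0,1)$.

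1. Compute $A$ by GAS with $\gamma=2$.
2. Let $C$ consist of $A$, followed by $k-|A|$ other points of $P$ drawn uniformly without replacement.
3. Repeat for $T$ rounds:
   - Draw $t$ points independently, with probabilities proportional to $\rho^2(p,C)$. Let $Q_0$ be the set of points drawn.
   - For each $Q\subseteq Q_0$ and $O\subseteq C$ with $|Q|=|O|\ge1$, let $A'$ be the anchors whose zones miss $(C\setminus O)\cup Q$. Try each $Q'\subseteq Q\cup A'$ with $|Q'|=|Q|$. Replace $C$ by $(C\setminus O)\cup Q'$ if this set is feasible and costs at most $(1-\varepsilon/k)\,\mathrm{cost}(P,C)$.
4. Return $C$.
---

We keep $C$ as a list of $k$ centers, with repetitions allowed, and skip a swap whose outgoing centers have already left. The published pseudocode accepts any sufficiently improving swap, and does not say in which order the outgoing centers are tried. We call three orders *natural*: the order of the input, the order of insertion into $C$ (oldest first), and a fresh uniformly random order in each round.

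## Unbounded Locality Gap up to the Threshold

In this section $2\le\gamma\le\theta$. We first describe bad configurations with prescribed radii, and then realize those radii as fair radii.

**Definition 3 (Trap).** A *trap* consists of a finite set $Y\subseteq\mathbb R^d$ of sites, positive integer weights $w(y)$, radii $r(y)\ge0$, subsets $A,S\subseteq Y$, and a set $C^\circ\subseteq\mathbb R^d$ of size $|A|$. Costs on $Y$ are weighted by $w$. We require:

- **(T1)** Every site lies in exactly one zone $Z_a=B(a,\theta r(a))$, $a\in A$.
- **(T2)** For every $y\in Y\setminus A$, some $a\in A$ has $r(a)<r(y)$ and $\rho(y,a)\le2r(y)$.
- **(T3)** $S$ has one site in each zone. Every other such set that differs from $S$ in at most $t$ zones has strictly larger cost.
- **(T4)** $\rho(y,C^\circ)\le r(y)$ for all $y\in Y$.

To adjust $n/k$, we add *remote sites* $p_i=\Lambda^ie$ for $i=1,\dots,f$, where $e$ is a unit vector and $\Lambda$ is large.

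**Lemma 2.** *Let $P$ consist of $w(y)$ copies of each site $y$ of a trap, together with $f$ remote sites. Let $k=|A|+f$ and $\alpha=1$. Suppose that each remote site has fewer than $\lceil n/k\rceil$ copies, and that $\delta=r$ on $Y$ for all large $\Lambda$. Then, for large $\Lambda$, GAS returns $A$, the set $S\cup\{p_1,\dots,p_f\}$ is a $t$-local optimum of cost $\mathrm{cost}(Y,S)$, and $\mathrm{OPT}\le\mathrm{cost}(Y,C^\circ)$.*

*Proof.* For large $\Lambda$ we have $\delta(p_i)\ge\frac23\Lambda^i$, and every site of $Y$ is within $\frac43\Lambda^i$ of $p_i$. So the remote sites also satisfy (T2). By (T1) and $\gamma\le\theta$, no site of $A$ covers another.

Suppose that $y$ is the first point outside $A$ picked by GAS, and take $a$ from (T2). Since $r(a)<r(y)$, the point $a$ is already covered, so $a$ itself was picked. Then $y$ is covered, a contradiction. Hence GAS returns exactly $A$.

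For large $\Lambda$, a set of data points that omits a remote site costs more than $\mathrm{cost}(Y,S)$. A feasible set that contains all remote sites has exactly one center per zone, by (T1). Local optimality now follows from (T3). By (T4), the set $C^\circ\cup\{p_1,\dots,p_f\}$ is $1$-fair. ∎

### A planar trap for small swaps

**Proposition 1.** *Let $2\le\gamma\le\theta$ and*
$$(t+1)(\theta-1)^2<\min\{(\theta+1)^2,\ (\theta-1)^2+\theta^2\}.$$
*Then the locality gap is infinite on instances with $d=2$, $k=5$ and $\alpha=1$. This covers $\theta=2$ with $t\le3$, $\theta=3$ with $t\le2$, and $2\le\theta<\theta^*$ with $t=1$.*

*Proof.* The hypothesis gives $t<\theta^2/(\theta-1)^2\le4$. Let $\tau\le1/4$ be small and put $D=\theta-1+\tau$. Take a square of side $2\theta+\tau$ with vertices $s_i$, $i\in\mathbb Z_4$. On the side from $s_{i-1}$ to $s_i$, place $o_i,a_i,b_i$ at distances $D,\ \theta+\tau,\ \theta+2\tau$ from $s_{i-1}$, as in Figure 1. Give each $o_i$ a large weight $W$ and every other site weight $1$. Set
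$$r(a_i)=1,\qquad r(o_i)=r(b_i)=1+\tau,\qquad r(s_i)=\theta-\tau .$$
Let $A=\{a_i\}$, $S=\{s_i\}$ and $C^\circ=\{o_i\}$. The zone of $a_i$ contains exactly $o_i,a_i,b_i,s_i$. Conditions (T1), (T2) and (T4) follow directly from the distances.

For (T3), let $U$ be the set of zones whose center changes, so $1\le|U|\le t\le3$. The sites of weight $1$ save at most $8\theta^2$ in total. The site $o_j$ saves at most $WD^2$ if $j\in U$, and nothing otherwise. Some $i\notin U$ has $i-1\in U$. The squared distance from this $o_i$ to the new centers is at least
$$\mu=\min\{(\theta+1)^2,\ D^2+(\theta-\tau)^2\}.$$
So the cost rises by at least $W(\mu-(t+1)D^2)-8\theta^2$. This is positive for small $\tau$ and large $W$.

Add one remote site with $W-2$ copies. Then $k=5$ and $n/k=W+2$. A ball around $o_i$, $a_i$ or $b_i$ first holds $W+2$ points when it contains all three of these sites. A ball around $s_i$ does so when it contains $o_{i+1}$ and $b_i$. Thus $\delta=r$, and Lemma 2 applies. Finally, $\mathrm{cost}(Y,S)\ge4W$, while $\mathrm{cost}(Y,C^\circ)$ does not depend on $W$. ∎

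Lemma 3.1 in the arXiv version of Bateni et al. (2024) asserts that, for $\theta=\gamma\ge3$, a sampled feasible single swap improves any solution of cost above $2000\cdot\mathrm{OPT}$ with probability $1/1000$. Proposition 1 with $\theta=\gamma=3$ contradicts this lemma. We do not claim that SSLS fails from its own initialization.

### A tree trap for arbitrary swaps

Assume now that $2\le\theta\le\theta^*$. For an integer $h\ge1$, put
$$b=10th,\qquad \tau=\frac1{40h},\qquad x=1+\frac1h,\qquad D=\theta-1+\tau>1 .$$
The assumption $\theta\le\theta^*$ means that $(\theta+1)^2\ge2(\theta-1)^2$. Since $\theta-1\ge(1-\tau)D$, we get
$$(\theta+1)^2\ge(2-4\tau)D^2. \tag{1}$$
Choose any integers $720h\le W_0\le W_1\le\dots\le W_{h+1}$. Define radii $r_0\ge\dots\ge r_{h+1}$ by
$$W_jr_j^2=y_j:=(x/b)^j\quad(0\le j\le h),\qquad W_{h+1}r_{h+1}^2=y_h .$$

Take a complete $b$-ary tree with levels $0,\dots,h$. Assign a vector $e_u$ to each node and a second vector $e'_u$ to each leaf, all of them orthonormal. Write $\bar u$ for the parent of $u$, and let $s_{\bar u}$ be the origin when $u$ is the root. A node $u$ at level $j$ has four sites.

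| Site | Position | Weight | Radius |
|---|---|---|---|
| $o_u$ | $s_{\bar u}+Dr_je_u$ | $W_j$ | $(1+\tau)r_j$ |
| $a_u$ | $s_{\bar u}+(\theta+\tau)r_je_u$ | $1$ | $r_j$ |
| $b_u$ | $s_{\bar u}+(\theta+2\tau)r_je_u$ | $1$ | $(1+\tau)r_j$ |
| $s_u$ | $s_{\bar u}+(2\theta+\tau)r_je_u$ | $W_{j+1}$ | $Dr_{j+1}$ if $j<h$; $\theta r_{h+1}$ if $j=h$ |

We also add *terminals*, each of weight $W_0+2$ and radius $0$. One lies at the origin, and one lies at $z_u=s_u+\theta r_{h+1}e'_u$ for each leaf $u$. Each of $A$, $S$ and $C^\circ$ contains all terminals. In addition, $A$ contains every $a_u$, $S$ contains every $s_u$, and $C^\circ$ contains every $o_u$.

**Lemma 3.** *This is a trap, and $\mathrm{cost}(Y,S)>\frac h{12}\,\mathrm{cost}(Y,C^\circ)$.*

*Proof.* A site is *below* $u$ if it belongs to a proper descendant of $u$, or is the terminal of a leaf in the subtree of $u$. A site is *outside* $u$ if it neither belongs to $u$ nor is below $u$. Let $u$ be at level $j$. Sites below $u$ have the same $e_u$-coordinate as $s_u$, namely $(2\theta+\tau)r_j$. Sites outside $u$ have $e_u$-coordinate $0$.

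*(T1).* The four sites of $u$ lie in $Z_{a_u}$. A site outside $u$ is at distance at least $(\theta+\tau)r_j$ from $a_u$. A site below $u$ differs from $a_u$ by $\theta r_j$ in the $e_u$-coordinate, and also differs in another coordinate. So no other site lies in $Z_{a_u}$. The zone of a terminal is a single point.

*(T2) and (T4).* For (T2), use $a_u$ for the sites $o_u$ and $b_u$. For $s_u$, use $z_u$ if $u$ is a leaf. Otherwise use the anchor of a child, which works because $D>1$ and $\theta+\tau\le2D$. For (T4), serve $a_u$ and $b_u$ by $o_u$. Serve $s_u$ by $z_u$ or by $o_v$ for a child $v$.

*(T3).* Under $S$, the sites $o_u,a_u,b_u$ are at distances $Dr_j,\ \theta r_j,\ (\theta-\tau)r_j$ from their nearest centers. All other sites are centers. Let $U$ be the set of nodes whose center changes, so $1\le|U|\le t$.

If $u\notin U$, the $e_u$-coordinates show that no site of $u$ gets closer to a center. If $u\in U$ is at level $j$, then, using $\theta<6$, its sites save at most
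$$D^2y_j+2\theta^2r_j^2\le\Big(D^2+\frac1{10h}\Big)y_j. \tag{2}$$
We charge each $u\in U$ a strictly larger loss.

Suppose that $u\in U$ is a leaf. Every site other than $s_u$ is at distance at least $(\theta-\tau)r_{h+1}$ from $s_u$. So $s_u$ loses at least $(\theta-\tau)^2y_h\ge(D+0.95)^2y_h$, which exceeds (2).

Suppose that $u\in U$ is at level $j<h$. Every site $y\ne s_u$ satisfies
$$\rho(s_u,y)\ge Dr_{j+1}. \tag{3}$$
Indeed, if $y$ is below $u$, its coordinate along some child direction is at least $Dr_{j+1}$. Otherwise its $e_u$-coordinate differs from that of $s_u$ by at least $(\theta-\tau)r_j\ge Dr_{j+1}$.

Let $v\notin U$ be a child of $u$, and let $y$ be a center of the new solution. If $y=s_v$ or $y$ is below $v$, then $\rho(o_v,y)\ge(\theta+1)r_{j+1}$. Otherwise $y$ is outside $v$ and $y\neq s_u$, so (3) gives
$$\rho^2(o_v,y)=D^2r_{j+1}^2+\rho^2(s_u,y)\ge2D^2r_{j+1}^2 .$$
By (1), the site $o_v$ loses at least $(1-4\tau)D^2y_{j+1}$. There are at least $b-t$ such children, so together they lose at least
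$$\Big(1-\frac1{10h}\Big)^2\Big(1+\frac1h\Big)D^2y_j\ge\Big(1+\frac3{5h}\Big)D^2y_j .$$
This exceeds (2). Different nodes of $U$ are charged losses at different sites, which proves (T3).

*The costs.* We have $\mathrm{cost}(Y,S)\ge\sum_{j=0}^hb^jD^2y_j>hD^2$. To bound $\mathrm{cost}(Y,C^\circ)$, note that $x^j\le2.72$ for $j\le h$ and that $\theta\le2D$.

- The sites $a_u,b_u$ cost at most $3\cdot2.72\,(h+1)/W_0<0.1$.
- The sites $s_u$ of inner nodes cost at most $2.72\,hD^2/b<0.3D^2$.
- The sites $s_u$ of leaves cost at most $2.72\,\theta^2<11D^2$.

The total is less than $12D^2$. ∎

**Theorem 1.** *Let $2\le\gamma\le\theta\le3+2\sqrt2$ and $t,h\ge1$. There is a Euclidean instance with $\alpha=1$ and $d\le k\le6(10th)^h$ that has a $t$-local optimum of cost greater than $\frac h{12}\mathrm{OPT}$. Hence the locality gap is $\Omega(\log k/\log(t\log k))$ for infinitely many $k$.*

*Proof.* Use the tree trap with all $W_j$ equal to some $W\ge720h$. Let it have $m_1$ nodes and $m_2$ terminals. Add $m_1$ remote sites with one copy each. Then
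$$n=m_1(2W+3)+m_2(W+2),\qquad k=2m_1+m_2,$$
so $\lceil n/k\rceil=W+2$. We check that $\delta=r$ on $Y$.

- A terminal has $W+2$ copies, so its fair radius is $0$.
- The sites $o_u,a_u,b_u$ hold exactly $W+2$ points, and every other site is at distance at least $(1+\tau)r_j$ from each of them. So their fair radii are as in the table.
- For an inner node $u$, the site $s_u$ holds $W$ points. By (3), its fair radius is $Dr_{j+1}$, attained at the heavy sites $o_v$ of its children.
- For a leaf $u$ we have $r_{h+1}=r_h$. The open ball of radius $\theta r_h$ around $s_u$ contains only $s_u$ and $b_u$, and the closed ball contains $z_u$.

Lemmas 2 and 3 give the ratio. The dimension is $m_1+b^h\le k$. Finally, $b^h\le k\le6b^h$ gives $h\le\log k$ and $h=\Omega(\log k/\log(t\log k))$. ∎

## Reaching a Trap from the Greedy Initialization

The existence of a bad local optimum does not show that an algorithm finds it. We now use remote points to drive Algorithm 1 into a trap. Serving a remote point saves so much that the algorithm gives up the first center that it is allowed to remove.

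A trap *defeats* $(\beta,\eta)$ if $\mathrm{cost}(Y,S)>\beta\,\mathrm{cost}(Y,C^\circ)$, or if $\rho(y,S)>\eta\,r(y)$ for some site $y$. Its *impurity* is the sum, over all zones, of the fraction of the zone's weight that does not lie on $S$.

**Lemma 4.** *Fix $\theta\ge2$, $t$, $\varepsilon$ and $\zeta\in(0,1)$. Suppose that a trap of impurity at most $\zeta$ defeats $(\beta,\eta)$. Then there is an instance $(P,k,\alpha)$ on which, for each natural order, with probability at least $1-4\zeta$ no iterate of Algorithm 1 is a $(\beta,\eta)$-solution.*

*Proof.* *The instance.* Multiply all radii by a number slightly larger than $1$. We still have a trap that defeats $(\beta,\eta)$. Moreover, the distance upper bounds in (T1), (T2) and (T4) are now strict whenever the radius involved is positive.

Replace each site $y$ by the *cloud* of $2w(y)$ points
$$y+i\,\frac{r(y)}\alpha\,e,\qquad 0\le i<2w(y).$$
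Let $n_0$ be the number of cloud points. Add $f\ge n_0^2/\zeta$ remote sites with one copy each, and set $k=|A|+f$. List the clouds of $S$ last in the input.

Since $k<n\le2k$, the fair radius of a point is the distance to its nearest other point. For large $\alpha$ and $\Lambda$, every point $p$ in the cloud of $y$ therefore has $\alpha\delta(p)=r(y)$. As $\alpha\to\infty$, the clouds shrink to their sites, and costs on them tend to twice the costs on $Y$. Fix $\alpha$ so large that the following hold for all large $\Lambda$.

- GAS picks one point from each cloud of $A$ and nothing else. The picked point covers the rest of its cloud, and the argument of Lemma 2 applies.
- Each zone contains exactly the clouds of the sites that it contained before.
- The set $C^\circ\cup\{p_1,\dots,p_f\}$ is $\alpha$-fair. So $\mathrm{OPT}$ is bounded independently of $\Lambda$.
- The inequalities in (T3), and the inequality that defeats $(\beta,\eta)$, hold for every choice of representatives from the clouds.

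Asymptotic notation below refers to $\Lambda\to\infty$, with everything else fixed.

*Initialization.* A given cloud point is left out of the initial list with probability at most $n_0/f$. So, except with probability $\zeta$, every cloud point starts as a center. Condition on this event.

*Rounds in which a remote point is missing.* Let $i$ be the largest index with $p_i\notin C$. Then $p_i$ costs $(1+o(1))\Lambda^{2i}$, and all other points together cost $o(\Lambda^{2i})$. With probability $1-o(1)$ we have $Q_0=\{p_i\}$, so only single swaps are tried.

A feasible list that omits one of $p_i,\dots,p_f$ costs at least $(1-o(1))\Lambda^{2i}$ and is rejected. A feasible list that contains all of them costs $o(\Lambda^{2i})$ and is accepted. Thus $p_i$ replaces the first center in the scan order that is either a remote point of smaller index, or a cloud point that shares its zone with another center. Such a center exists, because more than $|A|$ centers are cloud points.

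For the rest of this round, only $p_i$ or an anchor can enter. By the same estimates, no such swap is accepted while a remote point is missing. So the largest missing index decreases in each round. For large $\Lambda$, except with probability $\zeta$, all remote points are centers after at most $f$ rounds. Until then the cost exceeds $\beta\cdot\mathrm{OPT}$.

*The survivors.* When the last remote point enters, each zone has exactly one center. Whenever a zone lost a center, it lost the one that came first in the scan order. Hence its survivor is:

- a point of its $S$-cloud, under the input order;
- uniform among its non-anchor points, under the insertion order;
- uniform among all its points, under the random order.

By the impurity bound, all survivors lie in clouds of $S$ except with probability $2\zeta$.

From then on, an accepted swap must keep all remote points, and hence one center per zone. By (T3), it keeps every such center in its $S$-cloud. None of these lists is a $(\beta,\eta)$-solution. ∎

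**Theorem 2.** *Fix $\theta\ge2$, $t\ge1$, $\varepsilon,\zeta\in(0,1)$ and $\beta,\eta\ge1$. Suppose that $\theta\le3+2\sqrt2$ or $\eta<\theta+2$. Then there is an instance $(P,k,\alpha)$ on which Algorithm 1, with any natural order and any number of rounds, returns a $(\beta,\eta)$-solution with probability at most $\zeta$. In particular, this holds for every $\theta\ge2$ when $\eta\le5+2\sqrt2$.*

*Proof.* By Lemma 4, it suffices to give a trap of impurity at most $\zeta/4$ that defeats $(\beta,\eta)$. Let $M$ be a large integer.

If $\theta\le\theta^*$, take the tree trap with $h\ge12\beta$ and $W_j=720hM^j$. It defeats $(\beta,\eta)$ by Lemma 3. Each node contributes at most $(W_j+2)/W_{j+1}\le2/M$ to the impurity, and the number of nodes does not depend on $M$.

If $\eta<\theta+2$, take the sites $-2,\ 0,\ \theta$ on a line, with weights $1,\ 1,\ M$ and radii $1+\tau,\ 1,\ \theta+1$. Let $A=\{0\}$, $S=\{\theta\}$ and $C^\circ=\{-1\}$. For large $M$ this is a trap of impurity at most $2/M$. For small $\tau>0$, we have $\rho(-2,S)=\theta+2>\eta(1+\tau)$.

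For the last statement, note that $\eta\le5+2\sqrt2$ and $\theta>\theta^*$ imply $\eta<\theta+2$. ∎

Taking $(\beta,\eta)=(62,7)$ contradicts Theorem 3 of Cui, Feng, and Huang (2026) under each natural order.

The instances of Theorem 2 have large $\alpha$ and $k$ close to $n$, whereas Theorem 1 needs neither. Theorem 2 does not cover an implementation that always removes the cheapest center. It also does not cover their Theorem 5, where the search starts from a constant-factor solution and so keeps a constant ratio. For that version, Theorem 1 shows that the ratio $62$ cannot be deduced from local optimality alone when $2\le\theta\le5$.

## Constant Locality Gap Above the Threshold

We now show that $\theta^*$ is the exact threshold. Let $\theta>\theta^*$ and $\gamma\ge2$, and let $\alpha$ be arbitrary. Put
$$\kappa=\frac{\theta+1}{\theta-1}<\sqrt2,\qquad \lambda=\kappa^2-1<1,\qquad K=\frac{37}{(1-\lambda)^2}.$$

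Let $C$ be a feasible list of $k$ centers, with clusters $P_c$. Let $C^*$ be an optimal fair list of $k$ centers, with clusters $P_o^*$. For $o\in C^*$, let $\nu(o)$ be a nearest center in $C$, and set
$$L_o=\rho(o,C),\qquad v_o=|P^*_o|L_o^2,\qquad V=\sum_ov_o .$$
For $p\in P_o^*$, write $x_p=\rho(p,o)$ and $L_p=L_o$.

By Lemma 1, we can choose distinct optimal centers $o_a\in B(a,r(a))$ for $a\in A$. Define $\pi(o)=\nu(o)$, except when $o=o_a$ and $\nu(o)\notin Z_a$. In that case let $\pi(o)$ be any center in $Z_a$, and note that $L_o\ge(\theta-1)r(a)$ and $\rho(o,\pi(o))\le(\theta+1)r(a)$. Hence, for all $a$ and $o$,
$$\pi(o_a)\in Z_a\qquad\text{and}\qquad\rho(o,\pi(o))\le\kappa L_o. \tag{4}$$

A pair $(o,c)\in C^*\times C$ is *admissible* if $\pi^{-1}(c)\subseteq\{o\}$. Define
$$E_c=\sum_{p\in P_c}(5L_px_p+x_p^2),\qquad F_o=\sum_{p\in P_o^*}(2L_px_p+6x_p^2),$$
$$g(o,c)=v_o-\lambda\sum_{o'\ne o:\ \nu(o')=c}v_{o'}-E_c-F_o .$$
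The *core* of $o$ consists of the points $q\in P_o^*$ with $x_q^2\le2\,\mathrm{cost}(P_o^*,o)/|P_o^*|$. By Markov's inequality, it contains at least half of $P^*_o$.

**Lemma 5.** *Let $(o,c)$ be admissible with $g(o,c)>0$. Replacing $c$ by any core point of $o$ is feasible and lowers the cost by at least $g(o,c)$. The core costs at least $g(o,c)/12$ under $C$.*

*Proof.* We have $v_o>F_o\ge6\,\mathrm{cost}(P_o^*,o)$, so every core point $q$ has $x_q\le L_o/\sqrt3$. The core therefore costs at least $\frac12(1-1/\sqrt3)^2v_o\ge g(o,c)/12$.

If $o_a\ne o$, the zone $Z_a$ keeps the center $\pi(o_a)\neq c$. If $o_a=o$, then $x_q\le(\theta+1)r(a)/\sqrt3\le(\theta-1)r(a)$, so $q\in Z_a$. Thus the swap is feasible.

Every point satisfies $\rho^2(p,C)\ge L_p^2-2L_px_p$. Assign $P_o^*$ to $q$. Its new cost is at most $\sum_{p\in P_o^*}(2x_p^2+2x_q^2)\le6\,\mathrm{cost}(P_o^*,o)$, so it saves at least $v_o-F_o$.

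It remains to reassign the points $p\in P_c\cap P^*_{o'}$ with $o'\ne o$. If $\nu(o')\ne c$, send $p$ to $\nu(o')$, at an extra cost of at most $4L_px_p+x_p^2$. Otherwise send it to $\pi(o')\ne c$. By (4), the extra cost is at most
$$(x_p+\kappa L_p)^2-L_p^2+2L_px_p\le\lambda L_p^2+5L_px_p+x_p^2 .$$
Summing these bounds proves the lemma. ∎

Let $g$ be the maximum of $0$ and of $g(o,c)$ over admissible pairs. Give each $c\in C$ the *charge* $\psi_c=E_c+g$, and each $o\in C^*$ the charge $\psi_o=F_o$. Let $\Psi$ be the total charge. Every admissible pair satisfies
$$v_o\le\lambda\sum_{o'\ne o:\ \nu(o')=c}v_{o'}+\psi_c+\psi_o. \tag{5}$$

**Lemma 6.** $V\le K\Psi$.

*Proof.* Call $c$ *lonely* if $\pi^{-1}(c)$ is empty. Call $o$ *private* if it is the only preimage of $\pi(o)$, and *shared* otherwise. Let $\sigma$ be the number of shared optimal centers. They have at most $\sigma/2$ images under $\pi$, and $|C|=|C^*|$. So at least $\sigma/2$ centers are lonely.

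Form a digraph on the disjoint union of $C$ and $C^*$. It has an arc $o\to\nu(o)$ for every $o$, and an arc $\pi(o)\to o$ for every private $o$. Out-degrees are at most one, and lonely centers are sinks. Hence the vertices that can reach a lonely center $c$ form a tree $T_c$ rooted at $c$, and these trees are disjoint. Let $\Psi_c$ be the total charge in $T_c$.

Call a lonely center $c$ *cheap* if $T_c$ contains at most two shared vertices. At most $\sigma/3$ lonely centers are not cheap, so at least $\sigma/6$ are cheap. We claim that every cheap $c$ satisfies
$$\ell_c:=\sum_{o:\ \nu(o)=c}v_o\le\frac{5\Psi_c}{1-\lambda}. \tag{6}$$

Consider an optimal center $o\in T_c$ whose subtree has no shared vertex. Apply (5) to $(o,\pi(o))$ and induct on the subtree, using $\lambda\le1$. This shows that $v_o$ is at most the total charge of the subtree.

If $c$ has no child, (6) is trivial. Otherwise let $o$ be a child of $c$ with the largest value $v_o$. At most two children have a shared vertex in their subtrees, so $\ell_c\le2v_o+\Psi_c$. The pair $(o,c)$ is admissible, and (5) gives
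$$v_o\le\lambda(\ell_c-v_o)+\Psi_c\le\lambda v_o+2\Psi_c .$$
Thus $v_o\le2\Psi_c/(1-\lambda)$, and (6) follows.

Now pair the shared optimal centers with cheap centers, using each cheap center at most six times. By (5) and (6),
$$\sum_{o\text{ shared}}v_o\le\frac{30\Psi}{1-\lambda}+6\Psi .$$
Applying (5) to $(o,\pi(o))$ for all private $o$ gives $\sum_{o\text{ private}}v_o\le\lambda V+\Psi$. Adding the two bounds yields $(1-\lambda)V\le37\Psi/(1-\lambda)$. ∎

**Theorem 3.** *Let $\theta>3+2\sqrt2$, $t\ge1$ and $\alpha\ge1$.*

1. *For every $\gamma\ge2$, the locality gap is at most $101K^2$.*
2. *Let $\varepsilon\le1/(8K)$ and $R\ge2$. Start Algorithm 1 from any feasible list of cost at most $R\cdot\mathrm{OPT}$, with any scan order. After an expected $O(Kk^2\varepsilon^{-1}\log R)$ rounds, all further iterates are $(202K^2,\theta+2)$-solutions.*

*Proof.* By the Cauchy–Schwarz inequality,
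$$\Psi=kg+7\sum_p(L_px_p+x_p^2)\le kg+7\sqrt{V\cdot\mathrm{OPT}}+7\,\mathrm{OPT}.$$
We also have $7K\sqrt{V\cdot\mathrm{OPT}}\le V/2+\frac{49}2K^2\,\mathrm{OPT}$. Lemma 6 and $K\ge37$ then give $V\le2Kkg+50K^2\,\mathrm{OPT}$. Therefore
$$\mathrm{cost}(P,C)\le2V+2\,\mathrm{OPT}\le4Kkg+101K^2\,\mathrm{OPT}. \tag{7}$$
At a local optimum, Lemma 5 forces $g=0$. This proves the first part.

If $\mathrm{cost}(P,C)>202K^2\,\mathrm{OPT}$, then (7) gives $g>\mathrm{cost}(P,C)/(8Kk)$. By Lemma 5, with probability at least $1/(96Kk)$ the round samples a point that has an acceptable single swap. In that case the round performs at least one swap, either this one or an earlier one. Each swap multiplies the cost by at most $1-\varepsilon/k$, so $O(k\varepsilon^{-1}\log R)$ such rounds suffice. The cost never increases, and fairness follows from Lemma 1. ∎

## Conclusion

For $2\le\gamma\le\theta$, anchored local search over data points has a bounded locality gap exactly when $\theta>3+2\sqrt2$, whatever the fixed swap size. For IFMSLS with its greedy initialization and a natural scan order, constant cost for all $\alpha$ is compatible with fairness violation $\eta$ exactly when $\eta>5+2\sqrt2$. A smaller violation therefore needs another ingredient, such as a better start, more widely separated anchors, or a different rule for choosing swaps. We have not optimized the constant in Theorem 3. The threshold for $\gamma>\theta$, and the behavior of large swaps in fixed dimension, remain open.
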